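\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dep}{dep}

\title{Integer exponents for the settling time of periodic networks\\ under the uniform small-gain condition}
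\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the input-to-state stability (ISS) estimate of a finite network depends on its size. The subsystems share a $\KL$-bound and an external gain, and their monotone gain operator satisfies the uniform small-gain condition on finite sets. Then one ISS estimate serves all sizes once time is divided by the number of subsystems. Our main result concerns periodic gain operators on $\Z^d$ whose couplings fade with distance: in the worst case over such networks, the best time scale for cubes of side $L$ is exactly of order $L^\kappa$ for an \emph{integer} $\kappa\in\{0,\dots,d\}$. All these values occur, and $\kappa$ is characterized by a small-gain condition stated in terms of finite graphs. The same graphs characterize the uniform small-gain condition on full-dimensional rational polyhedral cones.

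\medskip\noindent
\emph{Keywords:} input-to-state stability, small-gain theorem, spatially invariant systems, settling time, large-scale networks.
\end{abstract}

\section{Introduction}

The components of a platoon or a power grid are designed before the size of the network is known. Stability for every size is then not enough, since two quantities may deteriorate as the network grows: the amplification of disturbances, and the time needed to forget the initial state.

A common remedy is to analyze an infinite, spatially invariant model \cite{BPD02}, although long finite networks need not behave like this model \cite{CIZ10}. For nonlinear systems, the main tools are input-to-state stability (ISS) \cite{Son89} and the ISS small-gain theorems \cite{JTP94,DRW07}. These were extended to infinite networks in Lyapunov form \cite{KMZ23} and in trajectory form \cite{MKG21}, the latter under the monotone limit property of the gain operator. Like the theory of scalable ISS \cite{BK18}, these extensions treat the case in which neither quantity deteriorates.

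Mironchenko \cite{Mir21} asked what remains under the weaker \emph{uniform small-gain condition}. For subsystems with finitely many neighbors and common bounds on their overshoots and external gains, he proved that the infinite network is \emph{non-uniformly ISS}: each component converges at its own rate. He deduced that all well-posed finite subnetworks are ISS, and he noted in closing that both functions in their ISS estimates may depend on the subnetwork. His proof takes a limit in time and gives no rates. More recently, Kawan \cite{Kaw25} showed under a related condition that finite subnetworks have paths of strict decay with size-independent coercivity bounds. Neither work determines \emph{how slow a large finite network can be}.

\subsection*{Contribution}

For a family of finite index sets $Q$, we look for an estimate
\begin{equation}\label{eq:intro}
 \|\phi^Q(t,x,u)\|\le\tilde\beta\big(\|x\|,t/\theta(Q)\big)+\tilde\gamma(\|u\|)
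\end{equation}
in which $\tilde\beta\in\KL$ and $\tilde\gamma\in\Kinf$ do not depend on $Q$. We call the time scale $\theta$ \emph{admissible} for a gain operator $\Gamma$ if such an estimate holds whenever the subsystems have the gain operator $\Gamma$, a common $\KL$-bound and a common external gain.

We first show that an admissible time scale for all finite sets exists if and only if $\Gamma$ satisfies the uniform small-gain condition on finite sets. In that case $\theta(Q)=|Q|$ is admissible (Theorem~\ref{thm:linear}). For gains in semimaximum form, no order of growth in $|Q|$ strictly between constant and linear can be optimal (Proposition~\ref{prop:dichotomy}).

\emph{The central result is Theorem~\ref{thm:main}. Let $\Gamma$ be periodic on $\Z^d$, with couplings that fade with distance, and let it satisfy the uniform small-gain condition on finite sets. Then there is an integer $\kappa\in\{0,\dots,d\}$ such that a time scale is admissible on cubes of side $L$ if and only if it is at least a constant multiple of $L^\kappa$.} The operator may be any monotone map of this kind, and no continuity, homogeneity or subadditivity is needed. Thus $\log L$, $L\log L$ and $L^{3/2}$ are never optimal, whatever the nonlinearities are.

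The theorem also identifies $\kappa$ as the least depth of certain finite certificates, which we call \emph{decay graphs}. The classical test on one period cell succeeds exactly when $\kappa=0$ (Proposition~\ref{prop:zero}). The values $1,\dots,d$ all occur for identical scalar subsystems with nearest-neighbor coupling (Proposition~\ref{prop:all}).

Finally, we return to infinite subnetworks of periodic networks. On full-dimensional rational polyhedral cones, decay graphs give a necessary and sufficient form of the small-gain hypothesis of \cite{Mir21} (Theorem~\ref{thm:cone}). Under this hypothesis and a common $\KL$-bound, the time scale of a subsystem in a half-space is at most linear in its distance from the boundary. In an octant it can be exponential (Example~\ref{ex:octant}).

The proof of the main result uses the input margin in the ISS estimate to compare $\Gamma$, from both sides, with finite games on $\Z^d$. The combinatorial ideas come from other fields. The depth of a periodic graph is due to Karp, Miller and Winograd \cite{KMW67}, and its relation to longest paths to Darte and Vivien \cite{DV95}. The interleaving of strategies comes from energy games \cite{BJK10,CDHR10}. An integer gap for the termination time of finite vector addition games was proved in \cite{AK21}. We prove the versions that we need. Our contribution is the reduction to these games and the small-gain theorems that follow from it.

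A related question is the erosion of finite islands by monotone cellular automata on the whole lattice \cite{Too80,MT06}. There an island may move and spread, and erosion can take exponential time \cite{Gac23}. Here the network has a fixed boundary.

\medskip
\noindent\textbf{Notation.}
The comparison classes $\K,\Kinf,\KL$ are the standard ones. We write $\ell_\infty(I)^+$ for the bounded nonnegative vectors indexed by $I$, with the supremum norm. Inequalities, minima, suprema and products of vectors are componentwise. Numbers are identified with constant vectors, and $\one_Q$ is the indicator of $Q\subset I$. On $\Z^d$, $|z|$ is the maximum norm. Index sets are nonempty.

\section{Networks and their gain operators}

\begin{definition}
A \emph{gain operator} is a monotone map $\Gamma:\ell_\infty(I)^+\to\ell_\infty(I)^+$ with $\Gamma(0)=0$.
\end{definition}

The usual examples are built from gains $\gamma_{ij}\in\K\cup\{0\}$. They are the \emph{semimaximum form} $\Gamma_i(s)=\sup_j\gamma_{ij}(s_j)$ and the \emph{summation form} $\Gamma_i(s)=\sum_j\gamma_{ij}(s_j)$, provided that they map bounded vectors to bounded vectors.

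\begin{definition}
$\Gamma$ satisfies the \emph{uniform small-gain condition on $Q\subset I$}, with bound $\xi\in\Kinf$, if
\begin{equation}\label{eq:sg}
 v\le\Gamma(v)+w\quad\Rightarrow\quad\|v\|\le\xi(w)
\end{equation}
for all numbers $w>0$ and all $v\in\ell_\infty(I)^+$ that vanish outside $Q$. It satisfies the condition \emph{on finite sets} if one $\xi$ works for all finite $Q$.
\end{definition}

For $Q=I$ this is the monotone bounded invertibility property assumed in \cite{Mir21}, which is equivalent to the uniform small-gain condition of \cite{MKG21}. It implies the condition on finite sets.

We use control systems $(\T_+,X,\mathcal U,\phi)$ in the sense of \cite[Section~2]{Mir21}, with $\T_+=\R_+$ or $\Z_+$. In particular, trajectories are continuous, $\phi$ has the cocycle property, and time shifts do not increase the norm of an input.

A \emph{network on $Q$} is a control system $\Sigma_Q$ whose states are the bounded families $(x_i)_{i\in Q}$ of elements of normed spaces $X_i$, with the supremum norm. As in \cite{Mir21}, we require that bounded maximal trajectories exist for all times. For a trajectory of $\Sigma_Q$ we put
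\[
 y_i(t):=\|\phi_i^Q(t,x,u)\|\quad(i\in Q),\qquad y_i(t):=0\quad(i\notin Q).
\]

\begin{definition}\label{def:governed}
Let $\Qc$ be a family of subsets of $I$. Networks $(\Sigma_Q)_{Q\in\Qc}$ with a common time set are \emph{governed by $\Gamma$} if there are $\sigma,\gamma\in\Kinf$ and $\beta_i\in\KL$ with $\beta_i(r,t)\le\sigma(r)$, such that every trajectory of every $\Sigma_Q$ satisfies
\begin{equation}\label{eq:gov}
 y_i(t)\le\beta_i\big(y_i(t_0),t-t_0\big)+\Gamma_i\Big(\sup_{[t_0,t]}y\Big)+\gamma(\|u\|)
\end{equation}
for all $i\in Q$ and all times $t_0\le t$ in its domain. They are \emph{uniformly governed by $\Gamma$} if all $\beta_i$ can be taken equal to one $\beta\in\KL$.
\end{definition}

Suppose that the subsystems are ISS with gain operator $\Gamma$ and common bounds $\sigma,\gamma$. Let $\Sigma_Q$ be a well-posed interconnection of those indexed by $Q$, with the inputs from the others set to zero. Then \eqref{eq:gov} is the ISS estimate of the $i$-th subsystem, restarted at $t_0$. So Definition~\ref{def:governed} covers the subnetworks of \cite[Section~6]{Mir21}, including those with infinite-dimensional components.

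Two \emph{comparison networks} with scalar components will serve as test cases:
\begin{align}
 x_i(t+1)&=\Gamma_i(|x(t)|)+u_i(t), && i\in Q,\label{eq:D}\\
 \dot x_i&=-x_i+\Gamma_i(|x|)+u_i, && i\in Q.\label{eq:C}
\end{align}
Here $|x|=(|x_j|)_{j\in I}$, $x_j=0$ for $j\notin Q$, and inputs carry the supremum norm. We consider \eqref{eq:C} only for finite $Q$, piecewise continuous inputs, and $\Gamma$ Lipschitz on bounded sets. Both families are uniformly governed by $\Gamma$, with $\beta(r,t)=re^{-t}$ and $\gamma(r)=r$. If $\Gamma_i(s)$ does not depend on $s_i$, both are interconnections of ISS subsystems with gain operator $\Gamma$.

The next lemma is the standard first step of trajectory-based small-gain proofs, cf.\ \cite{DRW07,MKG21}.

\begin{lemma}\label{lem:tail}
Let $\Sigma_Q$ be governed by $\Gamma$, and let \eqref{eq:sg} hold on $Q$. Then $\Sigma_Q$ is forward complete and
\begin{equation}\label{eq:ugs}
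 \|y(t)\|\le\xi\big(\sigma(\|x\|)+\gamma(\|u\|)\big),\qquad t\ge0.
\end{equation}
If $R$ is at least the right-hand side of \eqref{eq:ugs}, then $Y(t):=\sup_{[t,\infty)}y$ satisfies
\begin{equation}\label{eq:tail}
 Y_i(t+\tau)\le\beta_i(R,\tau)+\Gamma_i(Y(t))+\gamma(\|u\|),\qquad i\in Q,\quad t,\tau\in\T_+.
\end{equation}
\end{lemma}

\begin{proof}
The vector $v=\sup_{[0,t]}y$ is bounded by continuity. By \eqref{eq:gov}, $v\le\Gamma(v)+\sigma(\|x\|)+\gamma(\|u\|)$. This gives \eqref{eq:ugs}, and hence forward completeness. For \eqref{eq:tail}, apply \eqref{eq:gov} on $[t,t']$ and take the supremum over $t'\ge t+\tau$.
\end{proof}

\section{ISS on a time scale and its characterization}

\begin{definition}
A \emph{time scale} on $\Qc$ is a map $\theta:\Qc\to[1,\infty)$. Forward complete networks $(\Sigma_Q)_{Q\in\Qc}$ are \emph{ISS on the time scale $\theta$} if there are $\tilde\beta\in\KL$ and $\tilde\gamma\in\Kinf$ such that \eqref{eq:intro} holds for all $Q,t,x,u$. We call $\theta$ \emph{admissible} if every family uniformly governed by $\Gamma$ is forward complete and ISS on the time scale $\theta$.
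\end{definition}

If $\theta$ is admissible and $\inf\theta'/\theta>0$, then the time scale $\theta'$ is admissible too.

For $Q\subset I$ and numbers $R,w>0$, define $s^n=s^n(Q,R,w)$ by
\begin{equation}\label{eq:iter}
 s^0=R\one_Q,\qquad s^{n+1}=\one_Q\min\{R,\Gamma(s^n)+w\}.
\end{equation}
By monotonicity and induction, $s^n$ is nonincreasing in $n$ and nondecreasing in $Q$. For the same reason,
\begin{equation}\label{eq:sub}
 0\le v\le R\one_Q,\quad v\le\Gamma(v)+w\qquad\Rightarrow\qquad v\le s^n\ \text{ for all }n.
\end{equation}

\begin{lemma}\label{lem:KL}
Let \eqref{eq:sg} hold on all $Q\in\Qc$ with the same $\xi$. Let numbers $\theta(Q,i)\ge1$, $i\in Q\in\Qc$, be given. Assume that for all $R,w>0$ there is $C$ such that $s^n_i(Q,R,w)\le\xi(w)$ whenever $n\ge C\theta(Q,i)$. Then for every family uniformly governed by $\Gamma$ there are $\tilde\beta\in\KL$ and $\tilde\gamma\in\Kinf$ such that all trajectories satisfy
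\[
 y_i(t)\le\tilde\beta\big(\|x\|,t/\theta(Q,i)\big)+\tilde\gamma(\|u\|).
\]
\end{lemma}

\begin{proof}
Put $\sigma_1=\xi\circ2\sigma$, $\gamma_1=\xi\circ2\gamma$ and $\tilde\gamma=\sigma_1+\gamma_1$. By \eqref{eq:ugs}, $y_i(t)\le\sigma_1(\|x\|)+\gamma_1(\|u\|)$.

Fix $r,\delta>0$, let $R=\xi(\sigma(r)+\gamma(r))$, and choose $\tau_0\in\T_+$ with $\beta(R,\tau_0)\le\delta$. For $\|x\|,\|u\|\le r$, let $w$ be the least multiple of $\delta$ with $w\ge\gamma(\|u\|)+\delta$. Only finitely many $w$ occur; let $C$ be the largest of their constants. By \eqref{eq:tail} and induction, $Y(n\tau_0)\le s^n(Q,R,w)$. Hence
\begin{equation}\label{eq:attr}
 y_i(t)\le\xi\big(\gamma(\|u\|)+2\delta\big)\le\gamma_1(\|u\|)+\xi(4\delta)\qquad\text{for }t\ge(C+1)\tau_0\,\theta(Q,i).
\end{equation}

Let $\psi(r,\tau)$ be the supremum of $\max\{0,y_i(t)-\tilde\gamma(\|u\|)\}$ over all $Q,i,u$, all $\|x\|\le r$ and all $t\ge\tau\theta(Q,i)$. This function is nondecreasing in $r$, nonincreasing in $\tau$, and at most $\sigma_1(r)$. Inputs with $\|u\|>r$ contribute zero, so \eqref{eq:attr} shows that $\psi(r,\tau)\to0$ as $\tau\to\infty$. Therefore
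\[
 \tilde\beta(r,\tau):=re^{-\tau}+\int_1^2\!\!\int_0^1\psi\big(\lambda r,\max\{\tau-\mu,0\}\big)\,d\mu\,d\lambda
\]
is a $\KL$-function with $\tilde\beta\ge\psi$.
\end{proof}

\begin{proposition}\label{prop:char}
Let $\theta$ be a time scale on a family $\Qc$ of finite sets. The following are equivalent.
\begin{enumerate}
\item $\theta$ is admissible.
\item The networks \eqref{eq:D} are ISS on the time scale $\theta$.
\item There is $\xi\in\Kinf$ such that for all $R,w>0$ there is $C$ with
\begin{equation}\label{eq:settle}
 \|s^n(Q,R,w)\|\le\xi(w)\qquad\text{for all }Q\in\Qc,\ n\ge C\theta(Q).
\end{equation}
\end{enumerate}
They imply \eqref{eq:sg} on all $Q\in\Qc$, with the bound $\xi$ from (iii). If $\Gamma$ is Lipschitz on bounded sets, then \eqref{eq:D} may be replaced by \eqref{eq:C} in (ii).
\end{proposition}

\begin{proof}
By \eqref{eq:sub}, (iii) implies \eqref{eq:sg}. It then implies (i) by Lemma~\ref{lem:KL}. Clearly (i) implies (ii) for both comparison networks.

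Assume (ii). The solution of \eqref{eq:D} with $x(0)=R\one_Q$ and $u\equiv w$ satisfies $x(n)\ge s^n$. Thus $\|s^n\|\le\tilde\beta(R,n/\theta(Q))+\tilde\gamma(w)$, and (iii) holds with $\xi(w)=w+\tilde\gamma(w)$.

Now assume (ii) for \eqref{eq:C}. Take $x(0)=(R+w)\one_Q$ and $u\equiv2w$, and put $h=\log(1+w/R)$. We claim that $x(t)\ge s^n$ for $0\le t\le(n+1)h$. For $n=0$ this follows from $\dot x_i\ge-x_i$. Suppose that it holds for $n$, and let $i\in Q$. On $[0,(n+1)h]$ we have $\dot x_i\ge-x_i+s_i^{n+1}+w$, and so $x_i\ge s_i^{n+1}+w$ there. During the next $h$ time units,
\[
 x_i\ge(s_i^{n+1}+w)\frac{R}{R+w}\ge s_i^{n+1},
\]
because $s_i^{n+1}\le R$. This proves the claim. Hence $\|s^n\|\le\tilde\beta(R+w,nh/\theta(Q))+\tilde\gamma(2w)$, which gives (iii).
\end{proof}

\section{Finite subnetworks of an arbitrary network}

In this section $\Qc$ consists of all finite subsets of $I$. A subsystem may have infinitely many neighbors in $I$.

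\begin{theorem}[Linear settling time]\label{thm:linear}
For a gain operator $\Gamma$ the following are equivalent.
\begin{enumerate}
\item $\Gamma$ satisfies the uniform small-gain condition on finite sets.
\item The time scale $\theta(Q)=|Q|$ is admissible.
\item Some time scale is admissible.
\end{enumerate}
Moreover, let (i) hold with bound $\xi$, and let $(\Sigma_Q)$ be governed by $\Gamma$, not necessarily uniformly. Given $r,\delta>0$, put $R=\xi(\sigma(r)+\gamma(r))$ and choose $\tau_i\in\T_+$ with $\beta_i(R,\tau_i)\le\delta$. Then for $\|x\|,\|u\|\le r$,
\begin{equation}\label{eq:sum}
 t\ge\frac R\delta\sum_{i\in Q}\tau_i\quad\Rightarrow\quad\|\phi^Q(t,x,u)\|\le\xi\big(\gamma(\|u\|)+2\delta\big).
\end{equation}
\end{theorem}

\begin{proof}
Assume (i), and consider \eqref{eq:iter} for any $R,w>0$. If $\|s^n\|>\xi(2w)$, then by \eqref{eq:sg} some $i\in Q$ satisfies
\[
 s^n_i>\Gamma_i(s^n)+2w\ge s_i^{n+1}+w.
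\]
So the sum of the components drops by more than $w$ in this step. It starts at $R|Q|$, and thus $\|s^n\|\le\xi(2w)$ for $n\ge R|Q|/w$. Proposition~\ref{prop:char} gives (ii). The implication (ii)$\Rightarrow$(iii) is trivial, and (iii)$\Rightarrow$(i) is part of Proposition~\ref{prop:char}.

For \eqref{eq:sum}, let $t_0=0$. As long as $\|Y(t_n)\|>\xi(\gamma(\|u\|)+2\delta)$, use \eqref{eq:sg} to choose $i\in Q$ with $Y_i(t_n)>\Gamma_i(Y(t_n))+\gamma(\|u\|)+2\delta$, and put $t_{n+1}=t_n+\tau_i$. By \eqref{eq:tail}, $Y_i(t_{n+1})<Y_i(t_n)-\delta$. As $Y_i$ is nonincreasing with values in $[0,R]$, each $i$ is chosen at most $R/\delta$ times. Hence the procedure stops no later than the time in \eqref{eq:sum}.
\end{proof}

For the gain operators of \cite{Mir21}, the linear order is optimal whenever the time scale has to grow at all.

\begin{proposition}\label{prop:dichotomy}
Let $I$ be infinite and let $\Gamma$ be of semimaximum form. If a time scale $\theta(Q)=\vartheta(|Q|)$ with $\liminf_{n\to\infty}\vartheta(n)/n=0$ is admissible, then so is $\theta\equiv1$.
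\end{proposition}

\begin{proof}
Fix $R,w$ and omit them from the notation. For each $i\in Q$ and $n\ge0$ there is a set $Q'\ni i$ with $|Q'|\le n+1$ and $s_i^n(Q')\ge s_i^n(Q)$. Indeed, for $n=0$ take $\{i\}$. Next, $s_i^{n+1}(Q)=\min\{R,\gamma_{ij}(s_j^n(Q))+w\}$ for some $j\in Q$, and we add $i$ to the set obtained for $j$ and $n$.

Let $\xi,C$ be as in \eqref{eq:settle}, and choose $n$ with $n\ge C\vartheta(n+1)$. Enlarging $Q'$ to exactly $n+1$ elements, we get $s_i^n(Q)\le\xi(w)$ for all $Q$ and $i$. So \eqref{eq:settle} holds with $\theta\equiv1$.
\end{proof}

\section{Lattice graphs and games}

A \emph{lattice graph} $G$ is a finite directed graph in which every edge $e$ has a label $\zeta(e)\in\Z^d$. Loops and multiple edges are allowed. The \emph{displacement} of a walk is the sum of its labels, and its \emph{radius} is the largest norm of a partial sum. A walk \emph{started at $z\in\Z^d$} visits the sites $z$, $z+\zeta(e_1)$, $z+\zeta(e_1)+\zeta(e_2)$, and so on. Closed walks have at least one edge.

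A \emph{circulation} is a real function $f$ on the edges with equal inflow and outflow at each vertex. Its displacement is $\sum_ef(e)\zeta(e)$. A \emph{component} is a strongly connected component that contains an edge. An edge of a component $H$ is \emph{neutral} if some nonnegative circulation of $H$ with zero displacement is positive on it. Deleting the other edges of $H$ gives the graph $H^0$.

\begin{definition}
The \emph{depth} $\dep G$ is the largest depth of a component of $G$, and is $0$ if there is no component. For a component $H$, put $\dep H=\infty$ if all its edges are neutral, and $\dep H=1+\dep H^0$ otherwise.
\end{definition}

This is the decomposition of \cite{KMW67}. It can be computed by linear programming. The next lemma is a form of the longest-path estimates of \cite{KMW67,DV95}.

\begin{lemma}\label{lem:depth}
Let $G$ be a lattice graph.
\begin{enumerate}
\item If $\dep G\le k<\infty$, there is $C$ such that every walk of radius at most $L$, where $L\ge1$, has length at most $CL^k$. In particular, no closed walk has displacement zero.
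\item Let $j\ge1$ be an integer with $\dep G\ge j$, and let all vertices be reachable from $p$. Then there is $C$ such that for every integer $N\ge1$ some walk from $p$ has length at least $N^j$ and radius at most $CN$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We use induction on the number of edges. A walk consists of boundedly many pieces inside components, each of radius at most $2L$, and boundedly many other edges. So it suffices to treat one component $H$.

Let $e_0$ be an edge of $H$ that is not neutral. Then no nonnegative circulation with zero displacement takes the value $1$ on $e_0$. By Farkas' lemma there are $\lambda\in\R^d$ and a function $\pi$ on the vertices such that
\[
 \lambda\cdot\zeta(e)+\pi(\text{head of }e)-\pi(\text{tail of }e)
\]
is nonnegative for all edges $e$ of $H$ and positive for $e_0$. Along a walk of radius at most $L$, these numbers sum to $O(L)$. Hence $e_0$ is used $O(L)$ times. Removing all non-neutral edges cuts the walk into $O(L)$ walks in $H^0$ of radius at most $2L$. By induction, each has length $O(L^{k-1})$.

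A closed walk with zero displacement could be repeated indefinitely within a fixed radius, so there is none.

(ii) We show by induction on $j$ that a component $H$ with $\dep H\ge j$ has closed walks of length at least $N^j$ and radius $O(N)$. Prefixing a path from $p$ then proves the claim. For $j=1$, repeat a cycle $N$ times.

Let $j\ge2$. Adding one circulation for each neutral edge gives a circulation $f$ with zero displacement that is positive on the neutral edges and zero elsewhere. The constraints are rational, so we may take $f$ integral. If all edges are neutral, Euler's theorem turns $f$ into a closed walk with zero displacement, which we repeat $N^j$ times.

Otherwise $\dep H^0\ge j-1$. By induction, $H^0$ has a closed walk $W$ of length at least $N^{j-1}$ and radius $O(N)$. We cancel its displacement $D$ with only $O(N)$ further edges.

The displacements of the integral circulations of $H^0$, of arbitrary sign, form a subgroup of $\Z^d$ that contains $D$. Fix a basis of this subgroup and one circulation for each basis vector. Since $|D|=O(N)$, we obtain an integral circulation $g$ of $H^0$ with displacement $-D$ and entries $O(N)$. For an integer $M=O(N)$, the circulation $g+Mf$ is nonnegative. By Euler's theorem it splits into closed walks of total length $O(N)$ and total displacement $-D$.

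Fix a closed walk $W_0$ through all vertices of $H$. Insert $W$ and these closed walks into $W_0$, each at a visit of $W_0$ to its initial vertex. The result is a closed walk of length at least $N^{j-1}$ and radius $O(N)$. Its displacement is that of $W_0$, which does not depend on $N$. Repeating it $N$ times gives length at least $N^j$ and radius $O(N)$.
\end{proof}

An \emph{arena} consists of a finite set $P$ and, for each $p\in P$, a nonempty finite collection $\Ac(p)$ of finite subsets of $\Z^d\times P$. Two players, Min and Max, move a token on $\Z^d\times P$. In a round that starts at $(z,p)$, Min chooses $A\in\Ac(p)$. If $A$ is empty, the play stops. Otherwise Max chooses $(e,q)\in A$, and the token moves to $(z+e,q)$.

Max \emph{lasts $n$ rounds in $S\subset\Z^d$} from $(z,p)$ if she can guarantee that $n$ rounds are completed and that the sites visited in them, including $z$, lie in $S$. If we fix one set $A(p)\in\Ac(p)$ for each $p$, we obtain a \emph{selection graph}. It has vertex set $P$ and an edge $p\to q$ labeled $e$ for each $(e,q)\in A(p)$.

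Part (ii) of the next lemma is known, see \cite{BJK10} and \cite[Lemma~3]{CDHR10}. Part (i) adapts the argument given there to a finite horizon.

\begin{lemma}\label{lem:game}
For every arena there is $B\ge1$ such that the following holds for all $p\in P$.
\begin{enumerate}
\item If every selection graph has a walk from $p$ of length at least $Bn$ and radius at most $L$, then Max lasts $n$ rounds in $\{|z|\le BL\}$ from $(0,p)$.
\item Let $\nu_1,\dots,\nu_J\in\Z^d$. Suppose that in every selection graph one can reach from $p$ a closed walk whose displacement $D$ satisfies $\nu_j\cdot D\ge0$ for all $j$. Then for some $M\in\Z_+$, Max can play forever from $(0,p)$ while keeping $\nu_j\cdot z\ge-M$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We show by induction on $b$ that $B=5^b$ works whenever $\sum_p(|\Ac(p)|-1)\le b$. If Min never has a choice, the claim is clear. Otherwise, split some $\Ac(q)$ into two nonempty parts. This gives two smaller arenas, whose selection graphs are selection graphs of the original one. Put $L'=5^{b-1}L$. By induction, Max lasts $2n$ rounds in $\{|z|\le L'\}$ from $(0,p)$ in both.

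\emph{Case 1: in one of the smaller arenas, Max does not last $n$ rounds in $\{|z|\le2L'\}$ from $(0,q)$.} Then her strategy from $(0,p)$ in that arena avoids $q$ up to the end of round $n$. Otherwise its continuation after the visit, translated to the origin, would contradict the assumption. The arenas differ only at $q$, so this strategy lasts $n$ rounds in the original arena.

\emph{Case 2: she does so in both.} Max follows either of her strategies from $(0,p)$ until the token first reaches $q$. She cuts the rest of the play at the visits to $q$. She assigns each piece to the smaller arena that contains the move of Min at the start of the piece. The pieces assigned to one arena concatenate to a play from $(0,q)$ in that arena, and there she follows her strategy.

During the first $n$ rounds, neither of these two plays exceeds $n$ rounds. The site of the token is the site of the first visit to $q$ plus the current sites of the two plays. Its norm is at most $L'+2L'+2L'=5^bL$.

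(ii) Use the same induction, with ``can play forever with all $\nu_j\cdot z$ bounded below by some constant'' in place of lasting in a cube. If Min has no choice, Max walks to the closed walk and repeats it. In Case~1 her strategy never reaches $q$. In Case~2 the three lower bounds add.
\end{proof}

\section{Small-gain theorem for spatially periodic networks}

From now on $I=\Z^d\times\{1,\dots,m\}$. The subsystem $(z,c)$ has \emph{site} $z$ and \emph{type} $c$. We define cubes and translations by
\[
 \Lambda_L=\{(z,c)\in I:|z|\le L\}\quad(L=1,2,\dots),\qquad(T_zs)_{(e,c)}=s_{(z+e,c)}.
\]
For finite $Q$, let $L(Q)$ be the least $L\ge1$ such that a translate of $\Lambda_L$ contains $Q$. For a time scale on the cubes we write $\theta(L)=\theta(\Lambda_L)$.

\begin{assumption}\label{ass}
The gain operator is \emph{periodic}: $\Gamma_{(z,c)}(s)=\Gamma_{(0,c)}(T_zs)$ for all $z,c,s$. Its couplings \emph{fade with distance}: for all $R,w>0$ there is $\rho$ such that
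\begin{equation}\label{eq:fade}
 \Gamma_{(0,c)}(s)\le\Gamma_{(0,c)}(\one_{\Lambda_\rho}s)+w\qquad\text{for all $c$ and all }0\le s\le R.
\end{equation}
\end{assumption}

Condition \eqref{eq:fade} holds if each subsystem has finitely many neighbors. It also holds for every gain operator of summation form.

\begin{definition}\label{def:decay}
Let $0<a<R$ and $w>0$. Consider a lattice graph in which each vertex $p$ has a type $c(p)$ and a \emph{level} $\ell(p)\in[0,R)$. Define $\omega^p\in\ell_\infty(I)^+$ by
\[
 \omega^p_{(e,c)}=\min\big(\{R\}\cup\{\ell(q):c(q)=c,\text{ and there is an edge $p\to q$ labeled $e$}\}\big).
\]
We call it an \emph{$(R,a,w)$-decay graph} if every type has a vertex of level at most $a$, and
\begin{equation}\label{eq:decay}
 \Gamma_{(0,c(p))}(\omega^p)+w\le\ell(p)\qquad\text{for every vertex }p.
\end{equation}
\end{definition}

A vertex records a local rule. While the state is bounded by $R$, a subsystem of type $c(p)$ falls to the level $\ell(p)$ once the neighbors named by the outgoing edges have fallen to their levels. The rules may refer to one another in a cycle, since the cycle may end at a different site.

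\begin{theorem}[Small-gain theorem with exact time scale]\label{thm:main}
Let the gain operator $\Gamma$ satisfy Assumption~\ref{ass}. For each $k\in\Z_+$ the following are equivalent.
\begin{enumerate}
\item There is $\xi\in\Kinf$ such that for all $w>0$ and $R>\xi(w)$ there is an $(R,\xi(w),w)$-decay graph of depth at most $k$.
\item The time scale $L(Q)^k$ is admissible on the family of all finite sets.
\item Some time scale $\theta$ with $\liminf_{L\to\infty}\theta(L)/L^{k+1}=0$ is admissible on the cubes.
\end{enumerate}
If $\Gamma$ satisfies the uniform small-gain condition on finite sets, these statements hold for $k=d$. Let $\kappa\in\{0,\dots,d\}$ be the least $k$ for which they hold. Then
\begin{equation}\label{eq:kappa}
 \theta\text{ is admissible on the cubes}\quad\Longleftrightarrow\quad\inf_{L\ge1}\theta(L)/L^{\kappa}>0.
\end{equation}
If $\Gamma$ does not satisfy this condition, no time scale is admissible on the cubes.
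\end{theorem}

We prepare the proof with two lemmas. The first bounds the iteration \eqref{eq:iter} from above, and the second bounds it from below. Assumption~\ref{ass} is in force for the rest of the paper.

\begin{lemma}\label{lem:upper}
Let $G$ be an $(R,a,w)$-decay graph and let $Q\subset I$. If $s^n_{(z,c)}(Q,R,w)>a$, then $G$ has a walk of length $n$ which, started at $z$, visits only sites of elements of $Q$.
\end{lemma}

\begin{proof}
There is a vertex of type $c$ and level at most $a$. So it suffices to show, for all $z$ and $p$, that $s^n_{(z,c(p))}>\ell(p)$ gives such a walk from $p$. This inequality forces $(z,c(p))\in Q$, which settles the case $n=0$.

Suppose that $s^{n+1}_{(z,c(p))}>\ell(p)$. By \eqref{eq:iter} and \eqref{eq:decay},
\[
 \Gamma_{(0,c(p))}(T_zs^n)>\ell(p)-w\ge\Gamma_{(0,c(p))}(\omega^p).
\]
Hence some component of $T_zs^n$ exceeds that of $\omega^p$. As $s^n\le R$, there is an edge $p\to q$, labeled $e$, with $s^n_{(z+e,c(q))}>\ell(q)$. Continue from $q$ by induction.
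\end{proof}

For the lower bound, we attach an arena to each pair $R,w>0$. Choose $\rho$ as in \eqref{eq:fade}, and $\delta\in(0,w]$ such that $R/\delta$ is an integer. Let
\[
 P=\{1,\dots,m\}\times\{0,\delta,\dots,R-\delta\},
\]
where $(c,\ell)\in P$ has type $c$ and level $\ell$. For $A\subset\{|e|\le\rho\}\times P$ put
\[
 \omega^A_{(e,c)}=\min\big(\{R\}\cup\{\ell:(e,(c,\ell))\in A\}\big).
\]
For $p=(c,\ell)$, let $\Ac(p)$ consist of all such $A$ with $\Gamma_{(0,c)}(\omega^A)+w\le\ell$, together with the \emph{idle move} $\{(0,p)\}$.

The idle move produces a loop labeled $0$. Consequently, if the part of a selection graph that is reachable from some vertex has no such loop, then this part satisfies \eqref{eq:decay}.

For $S\subset\Z^d$ and $Q=S\times\{1,\dots,m\}$, define the rounded iteration
\begin{equation}\label{eq:round}
 \hat s^0=R\one_Q,\qquad\hat s^{n+1}=\one_Q\min\Big\{R,\ \delta\Big\lceil\frac{\Gamma(\hat s^n)+2w}{\delta}\Big\rceil\Big\}.
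\end{equation}
It is nonincreasing in $n$ and takes values in $\{0,\delta,\dots,R\}$. Since $\delta\le w$, induction gives $\hat s^n\le s^n(Q,R,3w)$.

\begin{lemma}\label{lem:lower}
If Max lasts $n$ rounds in $S$ from $(z,(c,\ell))$, then $\hat s^n_{(z,c)}>\ell$.
\end{lemma}

\begin{proof}
For $n=0$ we have $z\in S$, so $\hat s^0_{(z,c)}=R>\ell$. Suppose that Max lasts $n+1$ rounds, but $\hat s^{n+1}_{(z,c)}\le\ell$. Since $z\in S$ and $\ell<R$, we have $\Gamma_{(z,c)}(\hat s^n)+2w\le\ell$. Let
\[
 A=\big\{(e,(c',\ell')):|e|\le\rho,\ (c',\ell')\in P,\ \hat s^n_{(z+e,c')}\le\ell'\big\}.
\]
Then $\omega^A$ agrees with $T_z\hat s^n$ on $\Lambda_\rho$. By \eqref{eq:fade} and monotonicity,
\[
 \Gamma_{(0,c)}(\omega^A)+w\le\Gamma_{(0,c)}(\one_{\Lambda_\rho}T_z\hat s^n)+2w\le\Gamma_{(z,c)}(\hat s^n)+2w\le\ell.
\]
So Min may play $A$. Max must have a reply $(e,(c',\ell'))\in A$ after which she lasts $n$ more rounds. By induction $\hat s^n_{(z+e,c')}>\ell'$, contrary to the definition of $A$.
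\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)$\Rightarrow$(ii).} We verify \eqref{eq:settle}. It is trivial if $R\le\xi(w)$. Otherwise, take a decay graph from (i). If $\|s^n(Q,R,w)\|>\xi(w)$, Lemma~\ref{lem:upper} gives a walk of length $n$ and radius at most $2L(Q)$. By Lemma~\ref{lem:depth}(i), $n\le CL(Q)^k$ with $C$ independent of $Q$. Proposition~\ref{prop:char} gives (ii).

\textbf{(ii)$\Rightarrow$(iii).} By Proposition~\ref{prop:char}, admissibility passes to subfamilies. Take $\theta(L)=L^k$.

\textbf{(iii)$\Rightarrow$(i).} Let $\xi_0$ be the function from Proposition~\ref{prop:char}(iii), and put $\xi(w)=\xi_0(3w)+w$. Fix $w>0$ and $R>\xi(w)$, and form the arena for $R,w$. Choose a multiple $\ell$ of $\delta$ in $[\xi_0(3w),\xi(w)]$. Fix a type $c$ and let $p=(c,\ell)\in P$.

We claim that in some selection graph the part reachable from $p$ has depth at most $k$. Suppose not. There are finitely many selection graphs. So by Lemma~\ref{lem:depth}(ii) there is $C_1$ such that, for every $N\ge1$, each of them has a walk from $p$ of length at least $N^{k+1}$ and radius at most $C_1N$. For large $L$, put
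\[
 N=\Big\lfloor\frac{L}{BC_1}\Big\rfloor,\qquad n=\Big\lfloor\frac{N^{k+1}}{B}\Big\rfloor.
\]
By Lemma~\ref{lem:game}(i), Max lasts $n$ rounds in $\{|z|\le L\}$ from $(0,p)$. Lemma~\ref{lem:lower} now gives
\[
 \|s^n(\Lambda_L,R,3w)\|\ge\hat s^n_{(0,c)}>\ell\ge\xi_0(3w).
\]
By \eqref{eq:settle}, $n<C\theta(L)$ with $C$ independent of $L$. Thus $\theta(L)/L^{k+1}$ is bounded away from zero for large $L$. This contradicts (iii) and proves the claim.

A graph of finite depth has no loop labeled $0$, so the reachable part just found satisfies \eqref{eq:decay}. The disjoint union of these parts over all types $c$ is an $(R,\xi(w),w)$-decay graph of depth at most $k$.

\textbf{The exponent.} Suppose that the uniform small-gain condition holds on finite sets. Since $|Q|\le m3^dL(Q)^d$, Theorem~\ref{thm:linear} gives (ii) for $k=d$. The implication ``$\Leftarrow$'' in \eqref{eq:kappa} follows from (ii) for $k=\kappa$. The implication ``$\Rightarrow$'' is trivial if $\kappa=0$, as $\theta\ge1$. If $\kappa\ge1$, it is the failure of (iii) for $k=\kappa-1$.

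Finally, if some time scale is admissible on the cubes, then Proposition~\ref{prop:char} gives \eqref{eq:sg} on all cubes with one bound. Every finite set lies in a cube, so the condition holds on finite sets.
\end{proof}

\begin{remark}
A particular network governed by $\Gamma$ may be faster than $L^\kappa$. By Proposition~\ref{prop:char}, however, $L^\kappa$ is the exact time scale of the monotone lattice systems \eqref{eq:D} and, in the Lipschitz case, \eqref{eq:C}.
\end{remark}

\begin{remark}
Like other nonlinear small-gain conditions, statement (i) involves all amplitudes $R$ and $w$. For each pair, the proof reduces the search to the selection graphs of one finite arena. Given $\rho$, this takes finitely many evaluations of $\Gamma$ and finitely many linear programs.
\end{remark}

\begin{remark}
The size-independent gain in \eqref{eq:intro} is essential. For $d=m=1$ and $\Gamma_z(s)=(s_{z-1}+s_{z+1})/2$, the network \eqref{eq:D} on $\Lambda_L$ relaxes in a time of order $L^2$, which exceeds $L^d$. But the constant input $w$ has the equilibrium $x_z=w((L+1)^2-z^2)$, so no common gain exists.
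\end{remark}

We next locate the classical theory within Theorem~\ref{thm:main}. The \emph{cell operator} $\Gamma^\circ:\R_+^m\to\R_+^m$ is the restriction of $\Gamma$ to the vectors that do not depend on the site.

\begin{proposition}\label{prop:zero}
Under Assumption~\ref{ass} the following are equivalent.
\begin{enumerate}
\item $\Gamma$ satisfies the uniform small-gain condition on $I$.
\item $\Gamma^\circ$ satisfies the uniform small-gain condition on $\{1,\dots,m\}$.
\item $\Gamma$ satisfies it on finite sets, and $\kappa=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Clearly (i) implies (ii). Assume (ii). We have $s^n(Q,R,w)\le s^n(I,R,w)$, and the latter is the iteration \eqref{eq:iter} for $\Gamma^\circ$. By the proof of Theorem~\ref{thm:linear}, its norm is at most $\xi(2w)$ for $n\ge Rm/w$. So $\theta\equiv1$ is admissible, which gives (iii).

Assume (iii), and take $\xi$ from Theorem~\ref{thm:main}(i). Walks in a graph of depth $0$ have bounded length. Hence Lemma~\ref{lem:upper} gives $\|s^n(I,R,w)\|\le\xi(w)$ for large $n$. Now \eqref{eq:sub} gives (i).
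\end{proof}

\begin{example}
Consider a string with $d=m=1$ and $\Gamma_z(s)=g(s_{z-1})$, where $g\in\K$. One vertex of level $a$ with a loop labeled $-1$ has depth $1$. It is an $(R,a,w)$-decay graph as soon as $g(a)+w\le a<R$.

Suppose that $g(r)\le r/2$ outside an interval $(r_0,r_1)$, where $0<r_0<r_1$. Take $a=2w$ if $2w\le r_0$, and $a=\max\{2w,r_1\}$ otherwise. This verifies Theorem~\ref{thm:main}(i) with $k=1$ and $\xi(w)=2r_1w/r_0$. If $g(r)\ge r$ for some $r>0$, then the cell operator fails the small-gain condition, and $\kappa=1$.
\end{example}

To realize the higher exponents we use gains with thresholds. Let $m=1$, and let $E\subset\Z^d\setminus\{0\}$ be a finite nonempty set of \emph{steps}. Each $e\in E$ has a threshold $a_e$ and an output $b_e$, both positive multiples of $4$. Let $H$ be the largest of these numbers, and let $\eta=1/(2H+2)$. Define
\begin{equation}\label{eq:threshold}
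 \Gamma_z(s)=\max_{e\in E}\gamma_e(s_{z-e}),\qquad\gamma_e(r)=\eta r+b_e\min\{1,\max\{0,r-a_e+1\}\}.
\end{equation}
The gains $\gamma_e$ are Lipschitz and of class $\Kinf$. A \emph{relay} is a sequence of sites with increments in $E$, in which a step $e$ may be followed by a step $e'$ only if $b_e\ge a_{e'}$.

\begin{lemma}\label{lem:relay}
Let $\Gamma$ be given by \eqref{eq:threshold} and let $Q\subset\Z^d$.
\begin{enumerate}
\item If $Q$ contains no relay $(z_n)_{n\le0}$, then \eqref{eq:sg} holds on $Q$ with $\xi(w)=(2H+2)w$.
\item If $z_0,\dots,z_n$ is a relay in $Q$, then the solution of \eqref{eq:D} with $x(0)=H\one_Q$ and $u=0$ satisfies $x_{z_n}(n)\ge4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $v\le\Gamma(v)+w$ with $v=0$ outside $Q$. Then $\|v\|\le\eta\|v\|+H+w$, so $\|v\|\le2H+2w$. This suffices if $w\ge1$. Let $w<1$, so that $\eta\|v\|+w\le2$.

Suppose that $v_z>3$, and let $e$ attain the maximum in $\Gamma_z(v)$. Then $v_z\le b_e+2$ and $v_{z-e}>a_e-1\ge3$. Repeating this at $z-e$, and so on, we obtain sites $(z_n)_{n\le0}$ in $Q$. If $e$ is followed by $e'$ in this sequence, then $a_{e'}-1<b_e+2$. Both $a_{e'}$ and $b_e$ are multiples of $4$, so $a_{e'}\le b_e$. Thus the sequence is a relay, which is excluded.

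Hence $v\le3$. Then $\Gamma(v)\le\eta\|v\|$, and so $\|v\|\le2w$.

(ii) By induction, $x_{z_j}(j)$ is at least the output of the $j$-th step.
\end{proof}

\begin{proposition}\label{prop:all}
For each $k\in\{0,\dots,d\}$ there is a periodic nearest-neighbor gain operator of semimaximum form, with $m=1$ and Lipschitz gains, that satisfies the uniform small-gain condition on finite sets and has $\kappa=k$.
\end{proposition}

\begin{proof}
For $k=0$ take $\Gamma=0$. Let $k\ge1$, let $\varepsilon_j$ be the unit vectors of $\Z^d$, and put $h_j=4(k-j)$. We use \eqref{eq:threshold} with the following steps:
\[
 +\varepsilon_j\ \ (1\le j\le k):\quad a=h_{j-1},\ b=h_0;\qquad\quad-\varepsilon_j\ \ (1\le j<k):\quad a=b=h_j.
\]

An infinite relay in a finite set would repeat a site together with its incoming step. This would give a cyclic sequence of steps with sum zero. Let $j$ be the largest coordinate that it uses. Then both $+\varepsilon_j$ and $-\varepsilon_j$ occur. But $-\varepsilon_j$ can only be followed by $-\varepsilon_j$ or by a step in a larger coordinate. So all steps equal $-\varepsilon_j$, a contradiction. By Lemma~\ref{lem:relay}(i), the uniform small-gain condition holds on finite sets.

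The network \eqref{eq:D} on $\Lambda_L$ splits into uncoupled networks of $(2L+1)^k$ subsystems each. Theorem~\ref{thm:linear} and Proposition~\ref{prop:char} give $\kappa\le k$.

For the lower bound, we run through $\{0,\dots,L\}^k\times\{0\}$ like an odometer, starting at the origin. Suppose that the first $j$ coordinates equal $L$ and the next one is smaller, where $0\le j<k$. Then we take $L$ steps $-\varepsilon_1$, then $L$ steps $-\varepsilon_2$, and so on up to $-\varepsilon_j$, followed by one step $+\varepsilon_{j+1}$. Repeating this gives a relay in $\Lambda_L$ of length at least $(L+1)^k-1\ge L^k$. By Lemma~\ref{lem:relay}(ii), any estimate \eqref{eq:intro} for \eqref{eq:D} satisfies $4\le\tilde\beta(H,L^k/\theta(L))$. So $L^k/\theta(L)$ is bounded, and $\kappa\ge k$.
\end{proof}

\section{Applications to non-uniform ISS of infinite networks}

By Proposition~\ref{prop:zero}, the small-gain hypothesis of \cite{Mir21} on the whole lattice forces $\kappa=0$. On infinite sets with a boundary it can be much weaker. We characterize it for cones.

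Let $\nu_1,\dots,\nu_J\in\Z^d$, and assume that some $z^*\in\Z^d$ satisfies $\nu_j\cdot z^*\ge1$ for all $j$. Put
\[
 K=\{z\in\Z^d:\nu_j\cdot z\ge0\text{ for all }j\},\qquad Q=K\times\{1,\dots,m\}.
\]

\begin{theorem}[Small-gain theorem on cones]\label{thm:cone}
Under Assumption~\ref{ass} the following are equivalent.
\begin{enumerate}
\item $\Gamma$ satisfies the uniform small-gain condition on $Q$.
\item There is $\xi\in\Kinf$ such that for all $w>0$ and $R>\xi(w)$ there is an $(R,\xi(w),w)$-decay graph in which no closed walk has its displacement in $K$.
\end{enumerate}
If they hold and $J=1$, then for every network on $Q$ that is uniformly governed by $\Gamma$ there are $\tilde\beta\in\KL$ and $\tilde\gamma\in\Kinf$ with
\begin{equation}\label{eq:half}
 \|\phi^Q_{(z,c)}(t,x,u)\|\le\tilde\beta\Big(\|x\|,\frac{t}{1+\nu_1\cdot z}\Big)+\tilde\gamma(\|u\|)\qquad\text{for all }(z,c)\in Q.
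\end{equation}
\end{theorem}

\begin{proof}
\textbf{(ii)$\Rightarrow$(i).} Let $v\le\Gamma(v)+w$ vanish outside $Q$, and suppose that $v_{(z,c)}>\xi(w)$. Take a graph from (ii) with $R=\|v\|$. By \eqref{eq:sub} and Lemma~\ref{lem:upper}, it has arbitrarily long walks that stay in $K$ when started at $z$. By K\H{o}nig's lemma it has an infinite one, with sites $z_0,z_1,\dots$ in $K$.

Some vertex is visited infinitely often. Apply Dickson's lemma to the vectors $(\nu_j\cdot z_n)_j\in\Z_+^J$ at these visits. We obtain two visits $n<n'$ with $z_{n'}-z_n\in K$, which (ii) excludes. Hence \eqref{eq:sg} holds on $Q$ with the same $\xi$.

\textbf{(i)$\Rightarrow$(ii).} Let $\xi_0$ be the bound in (i), and put $\xi(w)=\xi_0(4w)+w$. For $R>\xi(w)$, form the arena for $R,w$. Choose a multiple $\ell$ of $\delta$ in $[\xi_0(4w),\xi(w)]$, fix a type $c$, and let $p=(c,\ell)$.

Suppose that in every selection graph a closed walk with displacement in $K$ is reachable from $p$. By Lemma~\ref{lem:game}(ii), Max can play forever in $K$ from $(z,p)$, where $z=Mz^*$. By Lemma~\ref{lem:lower}, $\hat s^n_{(z,c)}>\ell$ for all $n$. Each component of $\hat s^n$ is eventually constant, so the limit $v$ satisfies $v_{(z,c)}>\ell\ge\xi_0(4w)$.

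For fixed $i\in Q$ and large $n$, the vectors $\hat s^n$ and $v$ agree within distance $\rho$ of the site of $i$. So \eqref{eq:round} and \eqref{eq:fade} give
\[
 v_i\le\Gamma_i(\hat s^n)+3w\le\Gamma_i(v)+4w.
\]
This contradicts (i). Hence in some selection graph the part reachable from $p$ has no closed walk with displacement in $K$. Since $0\in K$, this part has no loop labeled $0$, and so it satisfies \eqref{eq:decay}. The disjoint union over all types is the required graph.

\textbf{The estimate \eqref{eq:half}.} Let $J=1$, and let $G$ be a graph from (ii), with $N$ vertices. Every cycle of $G$ lowers $\nu_1\cdot z$ by at least $1$. A walk of length $n$ decomposes into a path with fewer than $N$ edges and at least $n/N-1$ cycles. If it stays in $K$ when started at $z$, then $n\le C(1+\nu_1\cdot z)$, with $C$ depending only on $G$ and $\nu_1$. By Lemma~\ref{lem:upper}, $s^n_{(z,c)}(Q,R,w)\le\xi(w)$ for all larger $n$. For $R\le\xi(w)$ this bound is trivial. Lemma~\ref{lem:KL} completes the proof.
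\end{proof}

The linear growth in \eqref{eq:half} cannot be improved in general: apply Lemma~\ref{lem:relay} on $\Z_+$ with the single step $+1$ and $a=b=4$. For other cones there is in general no polynomial bound.

\begin{example}\label{ex:octant}
Let $Q=\Z_+^3$, and define $\Gamma$ by \eqref{eq:threshold} with three steps:
\[
 e_1=(0,0,1):\ a=4,\ b=8;\qquad e_2=(-1,1,0):\ a=b=8;\qquad e_3=(1,-2,0):\ a=b=4.
\]
Read backward in time, this is the familiar doubling loop of a vector addition system.

A relay $(z_n)_{n\le0}$ in $Q$ could use $e_1$ only finitely often. Since $e_3$ cannot be followed by $e_2$, its steps would be constant in the distant past, and it would leave $Q$. By Lemma~\ref{lem:relay}(i), the uniform small-gain condition holds on $Q$. Each subsystem has at most three neighbors, so \eqref{eq:D} is non-uniformly ISS by \cite[Theorem~5.1]{Mir21}. That is, $|x_z(t)|\le\tilde\beta_z(\|x(0)\|,t)+\tilde\gamma(\|u\|)$ for some $\tilde\gamma\in\Kinf$ and some $\tilde\beta_z\in\KL$ with a common $\Kinf$-bound.

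One step $e_1$, followed by $2^{j+1}$ steps $e_2$ and $2^j$ steps $e_3$, leads from $(2^{j+1},0,h)$ to $(2^j,0,h+1)$ inside $Q$. Doing this $n\ge1$ times gives a relay of length at least $2^n$ from $(2^n,0,0)$ to $(1,0,n)$. By Lemma~\ref{lem:relay}(ii), every choice of the functions $\tilde\beta_z$ satisfies
\[
 \tilde\beta_{(1,0,n)}(8,2^n)\ge4.
\]
Thus a subsystem at distance $n$ from the corner can need an exponential time to settle, although all subsystems are identical. In contrast, by Theorem~\ref{thm:linear}, the finite cubes $\{0,\dots,L\}^3$ of the same network are ISS on the time scale $L^3$.
\end{example}

\end{document}
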